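\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A sharp coarse mesh condition for the Newton multigrid method\\ for the Gross--Pitaevskii ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multigrid method of Xu, Xie and Yue solves a nonlinear eigenvalue problem on a coarse mesh of size $H$ and then takes one Newton step on each finer mesh. We determine, up to a constant factor, how large $H$ may be in the worst case for the ground state of the repulsive Gross--Pitaevskii equation. We consider Lagrange elements of degree $p$ on arbitrarily large boxes in dimension at most three, and uniformly smooth potentials whose wells have bounded total volume. Let $\gamma$ be the coercivity constant of the linearized operator. If $H^{2p}\le c\gamma$, then the method, started from the coarse solution near the ground state, has errors $O(h^p)$ in the eigenfunction and $O(h^{2p})$ in the eigenvalue. The constants are independent of $\gamma$ and of the box. Conversely, for every small $H$ we construct a double-well potential with $\gamma\approx H^{2p}$ for which the method, started from the coarse ground state, converges with order $p$ to an excited state. In this example no damping, and no mixing within a prescribed bound on the coefficients, reduces the error of the coarse solution by more than a constant factor.
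\end{abstract}

\section{Introduction}
Ground states in mean-field models of quantum physics solve eigenvalue problems whose operator depends on the eigenfunction. The basic example is the Gross--Pitaevskii equation for a Bose--Einstein condensate. Its finite element approximation is well understood on sufficiently fine meshes \cite{CCM,ChuZhang}, but the discrete nonlinear problems are expensive to solve.

Two-grid and multigrid methods move the nonlinear work to a coarse mesh. They were developed for linear eigenvalue problems in \cite{XuZhou,HeLiXie} and for nonlinear ones in \cite{CCHM,JXXX}, among other works. Xu, Xie and Yue \cite{XXY} regard the eigenpair as a zero of a map on $\R\times H_0^1(\Omega)$. They solve the nonlinear problem on a mesh of size $H$, take a single Newton step on each finer mesh, and prove an optimal error estimate. For problems on which this iteration fails, they propose to mix each Newton update with the previous iterate.

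Their analysis needs $H$ to be small in terms of the coercivity constant $\gamma$ of the linearized operator. This constant can be exponentially small when the potential has several wells. The argument in \cite{XXY} puts a factor $\gamma^{-1}$ in front of the quadratic term of the Newton estimate, so for elements of degree $p$ it requires at least $H^p\lesssim\gamma$. The closest earlier results with explicit mesh conditions concern the discretization itself. Chaumont-Frelet and Henning \cite{CFH} obtained such a condition for Ginzburg--Landau minimizers. Henning, Persson and Pilichos \cite{HPP} obtained one for rotating condensates and linear elements, in which the mesh size is proportional to the spectral gap of the Hessian. These are sufficient conditions, and they concern complex-valued problems, which we do not treat. For the method of \cite{XXY} it does not seem to have been known how coarse the first mesh can be, or whether mixing allows a coarser one.

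We show that the worst-case threshold for the Gross--Pitaevskii equation is
\[
H^{2p}\approx\gamma ,
\]
with or without mixing. The domain is a box of any size. The potential is uniformly smooth, its wells have bounded total volume, and the linear systems are solved exactly. Theorem \ref{thm:upper} shows that, for $H^{2p}\le c\gamma$, the coarse problem has exactly one solution in a small neighbourhood of the ground state, and that the method started there has optimal order with constants independent of $\gamma$. The same bounds hold for the finite element solutions in that neighbourhood. The eigenvalue error is $O(h^{2p})$, where \cite{XXY} gives $O(h^p)$. We identify the starting value with the coarse energy minimizer only when the negative part of the latter is small.

Theorem \ref{thm:lower} is the matching lower bound. For every small $H$ it gives a potential with $\gamma\approx H^{2p}$, on a cube of side $O(\log(1/H))$, whose coarse ground state is unique up to sign and already has errors of optimal order. Nevertheless the method converges to an excited state, and no damping or bounded mixing improves the order of the initial error. The potential has a second well which is just deep enough to be occupied. The coarse mesh overestimates the energy of this well and leaves it almost empty, and Newton's method never fills it. The sensitivity of double wells to small perturbations is classical \cite{Simon}. Here the perturbation is the discretization error.

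The upper bound rests on the fact that the linearized operator can be nearly singular only on functions that live where the ground state is small. Both the quadratic part of the Newton remainder and the discretization error are small there too. To prove this for the discretization error, we localize an elliptic projection with a smoothing term. The global form of this projection is due to Galkowski and Spence \cite{GS}, for the Helmholtz equation, and the localization uses superapproximation as in \cite{NS}.

Section 2 fixes the setting and proves a local estimate for the ground state. Section 3 studies the Newton iteration near an almost degenerate solution. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains some closing comments.

\section{Preliminaries of the Gross--Pitaevskii problem}
This section collects the notation, the assumptions and some properties of the ground state. Let $\Omega=\prod_{i=1}^d(0,L_i)$, with $d\le3$ and integers $L_i\ge2$. The letter $Q$ denotes a unit cube of the integer grid in $\Omega$, and $Q^*$ is the union of $Q$ and the cubes that touch it. We write $\|\cdot\|_{j,G}$ for the norm of $H^j(G)$ and omit $G$ when $G=\Omega$. The constant in $\|v\|_{L^4}\le C\|v\|_1$, $v\in H_0^1(\Omega)$, does not depend on $\Omega$.

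Fix $\zeta>0$. For a bounded potential $V$, put
\[
E(v)=\frac12\|\nabla v\|_0^2+\frac12(Vv,v)+\frac\zeta4\|v\|_{L^4}^4,\qquad A_v=-\Delta+V+\zeta v^2 .
\]
The energy $E$ has a unique positive minimizer $u$ on $\{v\in H_0^1(\Omega):\|v\|_0=1\}$, the ground state. It solves
\begin{equation}\label{gpe}
A_uu=\lambda u,\qquad u\in H_0^1(\Omega),\qquad \|u\|_0=1 .
\end{equation}
Here $\lambda$ is the lowest eigenvalue of $A_u$, and every solution of \eqref{gpe} other than $\pm u$ changes sign. The linearized operator $J=A_u+2\zeta u^2-\lambda$ is coercive. See \cite{CCM} for these facts. We set
\[
\|v\|_J^2=\ip{Jv}{v},\qquad \gamma=\inf_{0\ne v\in H_0^1(\Omega)}\frac{\|v\|_J^2}{\|v\|_1^2}\in(0,1].
\]

Fix a degree $p\ge1$, a refinement index $\beta>1$ and a number $c_{\mathcal T}>0$. A \emph{mesh sequence} consists of nested conforming simplicial meshes of sizes $h_k=\beta^{1-k}H$, $k\ge1$, which we call the levels. Each element of level $h$ has diameter at most $h$ and contains a ball of radius $c_{\mathcal T}h$. Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $p$, and let $I_h$ be the nodal interpolant. The finite element problem is to find $(\lambda_h,u_h)\in\R\times V_h$ with
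\begin{equation}\label{fem}
\|u_h\|_0=1,\qquad \ip{(A_{u_h}-\lambda_h)u_h}{v}=0\quad\text{for all }v\in V_h .
\end{equation}
A \emph{discrete ground state} minimizes $E$ among the normalized functions in $V_h$.

We say that $(\Omega,V)$ belongs to the class $\cC_M$ if the following two conditions hold.
\begin{itemize}
\item[(A1)] The extension of $V$ by even reflections has norm at most $M$ in $W^{p-1,\infty}(\R^d)$.
\item[(A2)] The set $\{x\in\Omega:V(x)<\lambda+1\}$ has measure at most $M$.
\end{itemize}
For $p\le2$, condition (A1) is just a bound in $W^{p-1,\infty}(\Omega)$. We call $d,p,\zeta,\beta,c_{\mathcal T}$ the \emph{fixed parameters}. In Sections 2 and 4 we assume $(\Omega,V)\in\cC_M$, and the constants in $\lesssim$, $\gtrsim$, $\approx$ depend only on the fixed parameters and $M$.

We use three standard tools. The first is the identity
\begin{equation}\label{weight}
\ip{\cL(\omega z)}{\omega z}=\ip{\cL z}{\omega^2z}+\|z\nabla\omega\|_0^2,\qquad \cL=-\Delta+W,
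\end{equation}
for bounded $W$, Lipschitz $\omega$ and $z\in H_0^1(\Omega)$. If $\cL z=0$ and $z>0$, it gives the ground state representation $\ip{\cL v}{v}=\|z\nabla(v/z)\|_0^2$ for $v\in C_c^\infty(\Omega)$.

The second is the energy identity; see \cite{CCM} or \cite[Lemma 2.9]{ChuZhang}. For any solution of \eqref{fem} and any normalized $v\in V_h$, direct expansion gives
\begin{equation}\label{energy}
E(v)-E(u_h)=\frac12\ip{(A_{u_h}-\lambda_h)v}{v}+\frac\zeta4\|v^2-u_h^2\|_0^2 .
\end{equation}
The first term on the right is unchanged if a multiple of $u_h$ is subtracted from $v$. The identity also holds in $H_0^1(\Omega)$ for solutions of \eqref{gpe}.

The third is elliptic regularity. Let $z\in H_0^1(\Omega)$ solve $-\Delta z+Wz=f$. Suppose that the even extension of $W$ is bounded in $W^{p-1,\infty}(\R^d)$ and that the odd extension of $f$ is locally in $H^{p-1}$. Interior estimates for the odd extension of $z$ give
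\begin{equation}\label{reg}
\|z\|_{p+1,Q}\lesssim\|z\|_{0,Q^*}+\|f\|_{p-1,Q^*}.
\end{equation}
A trial function supported in one cube shows that $|\lambda|+\|u\|_1\lesssim1$. The maximum principle gives $\zeta u^2\le\lambda+M$, and bootstrapping bounds the odd extension of $u$ in $W^{p,\infty}(\R^d)$. The same holds for any solution of \eqref{gpe} with bounded eigenvalue. Hence \eqref{reg} applies to $A_u-\lambda$ and to $J$.

The following quantities measure the size of a function on the region occupied by $u$:
\[
m_Q=\|u\|_{0,Q},\qquad [v]=\sum_Qm_Q\|v\|_{0,Q}\le\|v\|_0 .
\]
The next lemma shows that $J$ controls $[v]$ however small $\gamma$ is.

\begin{lemma}\label{lem:mass}
We have $m_Q\approx m_{Q'}$ for touching cubes, and $\|u\|_{L^\infty(Q)}+\|u\|_{p+1,Q}\lesssim m_Q$. For all $v\in H_0^1(\Omega)$,
\begin{equation}\label{bracket}
\|uv\|_0+|(u,v)|\lesssim[v]\lesssim\|v\|_J .
\end{equation}
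Moreover,
\begin{equation}\label{gammamass}
\gamma\gtrsim\min\{m_Q^2:\ Q\text{ meets }\{V<\lambda+1\}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Q$. After reflecting coordinates, the faces of $\Omega$ that it touches are $\{x_i=0\}$, $i\in I$. Put $\pi_Q=\prod_{i\in I}x_i$. For $i\in I$ substitute $x_i=|y_i|$ with $y_i\in\R^3$. This turns $\Omega$ and $Q$ into products $\widetilde\Omega$ and $\widetilde Q$ of balls and intervals, and $\operatorname{dist}(\widetilde Q,\partial\widetilde\Omega)\ge1$.

Up to a fixed factor, the map $w\mapsto w/\pi_Q$ preserves the $L^2$ and Dirichlet inner products. It maps $H_0^1(\Omega)$ onto the functions in $H_0^1(\widetilde\Omega)$ that are radial in each $y_i$, because the sets $\{y_i=0\}$ have zero capacity. Averaging test functions over rotations, we see that $u/\pi_Q$ is a nonnegative weak solution of a Schr\"odinger equation in $\widetilde\Omega$ with bounded potential. Harnack's inequality \cite[Section 8.8]{GT} gives
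\begin{equation}\label{harnack}
u\approx m_Q\pi_Q\quad\text{on }Q.
\end{equation}
Evaluation at the centre of a common face shows that $m_Q\approx m_{Q'}$ for cubes sharing a face, and hence for touching cubes. Together with \eqref{reg}, this proves the first sentence of the lemma and the first inequality in \eqref{bracket}.

For the second inequality it suffices to take $v\in C_c^\infty(\Omega)$. Put $q=v/u$, so that
\[
\|v\|_J^2=\|u\nabla q\|_0^2+2\zeta\|uv\|_0^2 .
\]
Poincar\'e's inequality on $\widetilde Q$ and \eqref{harnack} give $\min_{c\in\R}\|v-cu\|_{0,Q}\lesssim\|u\nabla q\|_{0,Q}$. The minimum is attained at $c=m_Q^{-2}\int_Quv$. Therefore
\[
m_Q\|v\|_{0,Q}\lesssim\int_Qu|v|+m_Q\|u\nabla q\|_{0,Q}.
\]
Since $\sum m_Q^2=1$, summation gives $[v]\lesssim(u,|v|)+\|v\|_J$. Now test \eqref{gpe} with $|v|=u|q|$ and drop two nonnegative terms. This gives $((V-\lambda)u,|v|)\le\|\nabla u\|_0\|u\nabla q\|_0$. Since $1\le(V-\lambda)+(\lambda+1-V)_+$, condition (A2) yields
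\[
(u,|v|)\le\|\nabla u\|_0\|u\nabla q\|_0+\|(\lambda+1-V)_+\|_0\|uv\|_0\lesssim\|v\|_J .
\]
This proves \eqref{bracket}. Finally, $\|v\|_1^2\le\|v\|_J^2+C\sum\|v\|_{0,Q}^2$, where the sum runs over the cubes in \eqref{gammamass}. Thus \eqref{gammamass} follows from \eqref{bracket}.
\end{proof}

\section{Newton iteration near an almost degenerate solution}
In this section we estimate the Newton step in a form that will serve both for the ground state and for an excited state. As in \cite{XXY}, let $X=\R\times H_0^1(\Omega)$ with norm $\|(\mu,e)\|_X=|\mu|+\|e\|_1$, and let $X_h=\R\times V_h$. For $U=(\hat\lambda,\hat u)\in X$ define
\[
\ip{\cG(U)}{(\sigma,v)}=\ip{(A_{\hat u}-\hat\lambda)\hat u}{v}+\frac\sigma2(1-\|\hat u\|_0^2).
\]
Its derivative is the symmetric operator
\[
\ip{\cG'(U)(\mu,e)}{(\sigma,v)}=\ip{(A_{\hat u}+2\zeta\hat u^2-\hat\lambda)e}{v}-\mu(\hat u,v)-\sigma(\hat u,e).
\]
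The Newton update $N_h(U)\in X_h$ is defined by
\[
\ip{\cG(U)+\cG'(U)(N_h(U)-U)}{Y}=0\quad\text{for all }Y\in X_h,
\]
whenever this linear problem is uniquely solvable. Fixed points of $N_h$ solve \eqref{fem}.

Let $\bar U=(\bar\lambda,\bar u)$ be any solution of \eqref{gpe}, let $0<g\le1$, and let $\|\cdot\|_*$ be a norm on $H_0^1(\Omega)$. In our applications it is an energy norm of the linearization, as is common for Newton's method \cite{Deuflhard}. For $Z=(\mu,e)\in X$ and a functional $\ell$, put
\[
\|Z\|_*=|\mu|+\|e\|_*,\qquad \tn Z=g^{-1/2}|\mu|+\|e\|_1,\qquad
\|\ell\|_h'=\sup_{0\ne Y\in X_h}\frac{\ip{\ell}{Y}}{\|Y\|_*}.
\]
We assume that the following conditions hold on every level with one constant $C_0$.
\begin{itemize}
\item[(H1)] $g^{1/2}\|v\|_1+\|\bar uv\|_0\le C_0\|v\|_*$ for all $v\in H_0^1(\Omega)$.
\item[(H2)] $\|Z\|_*\le C_0\|\cG'(\bar U)Z\|_h'$ for all $Z\in X_h$.
\item[(H3)] There is $w_h\in V_h$ with $\|\bar u-w_h\|_1\le C_0h^p$ and $\varepsilon_h:=\|\cG'(\bar U)(0,\bar u-w_h)\|_h'\le C_0g^{1/2}h^p$.
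\end{itemize}

\begin{theorem}\label{thm:newton}
Assume \textup{(H1)--(H3)}. There are positive constants $c_1,c_2,C_1$, depending only on $C_0$ and the fixed parameters, with the following properties. Put $\cB=\{U\in X:\tn{U-\bar U}\le c_1g^{1/2}\}$.
\begin{itemize}
\item[\textup{(i)}] If $U\in\cB$ and $r=\tn{U-\bar U}$, then $N_h(U)=(\lambda',u')$ is well defined, and
\begin{equation}\label{step}
\tn{N_h(U)-\bar U}\le C_1(h^p+g^{-1/2}r^2),\qquad |\lambda'-\bar\lambda|\le C_1(\varepsilon_h+h^{2p}+r^2).
\end{equation}
\item[\textup{(ii)}] If $H^p\le c_2g^{1/2}$, then on each level \eqref{fem} has exactly one solution $U_h$ in $\cB$. The sequence $U^1=U_H$, $U^{k+1}=N_{h_{k+1}}(U^k)$ is well defined, and
\[
\tn{U_{h_k}-\bar U}\le2C_1h_k^p,\qquad \tn{U^k-\bar U}\le2C_1h_k^p\qquad(k\ge1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $U=(\hat\lambda,\hat u)=\bar U+Z$, with $Z=(\mu,e)$ and $r=\tn Z\le g^{1/2}$. For $Z'=(\mu',e')$ and $Y=(\sigma,v)$,
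\[
\ip{(\cG'(U)-\cG'(\bar U))Z'}{Y}=6\zeta(ee',\bar uv)+3\zeta(e^2e',v)-\mu(e',v)-\mu'(e,v)-\sigma(e,e').
\]
The first term is at most $Cr\tn{Z'}\,\|\bar uv\|_0$. Each of the next three is at most $Cr\tn{Z'}\,g^{1/2}\|v\|_1$, and the last is at most $r\tn{Z'}\,|\sigma|$. By (H1),
\begin{equation}\label{lip}
|\ip{(\cG'(U)-\cG'(\bar U))Z'}{Y}|\lesssim r\tn{Z'}\,\|Y\|_*\lesssim g^{-1/2}r\|Z'\|_*\|Y\|_* .
\end{equation}
For later use we note that the same estimates give
\begin{equation}\label{lipA}
|\ip{(A_{\hat u}-\hat\lambda)v}{v}-\ip{(A_{\bar u}-\bar\lambda)v}{v}|\lesssim g^{-1/2}r\|v\|_*^2 .
\end{equation}
If $c_1$ is small, \eqref{lip} shows that (H2) holds with constant $2C_0$ for every $\cG'(U)$ with $U\in\cB$, and for averages of such operators. Thus $N_h$ is well defined and continuous on $\cB$. Moreover \eqref{fem} has at most one solution in $\cB$.

Put $W_h=(\bar\lambda,w_h)$. As functionals on $X_h$,
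\[
\cG'(U)(N_h(U)-W_h)=\int_0^1\big(\cG'(U)-\cG'(\bar U+\theta Z)\big)Z\,d\theta+\cG'(U)(\bar U-W_h).
\]
The first inequality in \eqref{lip} and (H3) give
\[
\|N_h(U)-W_h\|_*\lesssim r^2+rh^p+\varepsilon_h .
\]
This implies both parts of \eqref{step}, since $g^{1/2}\tn{\cdot}\lesssim\|\cdot\|_*$ and $\tn{W_h-\bar U}\le C_0h^p$.

Decrease $c_1$ so that $C_1c_1\le\frac12$. Choose $c_2$ with $2C_1c_2\le c_1$ and $4C_1^2\beta^pc_2\le1$. Then $N_h$ maps $\cB$ into the compact convex set $\cB\cap X_h$, and Brouwer's theorem gives a fixed point $U_h$. Its distance $r$ from $\bar U$ satisfies $r\le C_1h^p+r/2$. Finally, if $\tn{U^k-\bar U}\le2C_1h_k^p$, then $U^k\in\cB$ and
\[
\tn{U^{k+1}-\bar U}\le C_1h_{k+1}^p(1+4C_1^2\beta^pc_2)\le2C_1h_{k+1}^p .\qedhere
\]
\end{proof}

\section{Multigrid method under the condition \texorpdfstring{$H^{2p}\le c\gamma$}{on the coarse mesh}}
We now apply Theorem \ref{thm:newton} to the ground state, with $g=\gamma$. The main task is to find the function $w_h$ in (H3).

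\subsection{A localized elliptic projection}
The interpolant of $u$ has a consistency error of order $h^p$ only. The next lemma gives an approximation whose consistency error has order $h^{2p}$ and is locally proportional to $u$.

\begin{lemma}\label{lem:proj}
There is $h_0\gtrsim1$ such that for each level $h\le h_0$ some $w_h\in V_h$ satisfies, with $\eta=u-w_h$,
\begin{equation}\label{proj}
\|\eta\|_{1,Q}\lesssim h^pm_Q,\qquad |(u,\eta)|\lesssim h^{2p},\qquad |\ip{J\eta}{v}|\lesssim h^{2p}[v]
\end{equation}
for all cubes $Q$ and all $v\in V_h$.
\end{lemma}

\begin{proof}
Let $x_Q$ be the centre of $Q$. By Lemma \ref{lem:mass} there is $1\le\alpha\lesssim1$ such that $m_{Q'}\le e^{(\alpha-1)|x_Q-x_{Q'}|}m_Q$ for all $Q,Q'$. Hence
\begin{equation}\label{sum}
\sum_{Q'}e^{-\alpha|x_Q-x_{Q'}|}m_{Q'}\lesssim m_Q .
\end{equation}

Let $K\ge1$. By Rellich's theorem, $C_c^\infty(Q)$ has a finite-dimensional subspace whose $L^2$ projection $\Pi$ satisfies $\|v-\Pi v\|_{0,Q}\le K^{-1}\|v\|_{1,Q}$ for all $v\in H^1(Q)$. We use translates of one such subspace on all cubes, and define the symmetric form
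\[
B(w,v)=\ip{Jw}{v}+K(\Pi w,v)=(\nabla w,\nabla v)+K(w,v)+(Rw,v).
\]
Here $Rw=(V+3\zeta u^2-\lambda)w+K(\Pi w-w)$, so $\|Rw\|_{0,Q}\lesssim\|w\|_{1,Q}$ uniformly in $K$.

For a weight $\omega>0$ with $|\nabla\log\omega|\le\alpha$, put $\|v\|_\omega^2=\|\omega\nabla v\|_0^2+K\|\omega v\|_0^2$. The weight varies by a bounded factor on each cube. Therefore, with $C$ independent of $K$,
\begin{gather*}
|B(w,v)|\le C\|w\|_\omega\|v\|_{1/\omega},\qquad \|\omega^2v\|_{1/\omega}\le C\|v\|_\omega,\\
B(v,\omega^2v)\ge(1-CK^{-1/2})\|v\|_\omega^2 .
\end{gather*}
Let $v\in V_h$ and $h\le1$. On an element $T$, let $c_T$ be a value of $\omega^2$. Then $(1-I_h)(\omega^2v)=(1-I_h)((\omega^2-c_T)v)$, where $|\omega^2-c_T|\le Chc_T$ and $|\nabla\omega^2|\le Cc_T$. By inverse inequalities, this function has $L^2(T)$ norm at most $Chc_T\|v\|_{0,T}$, and its gradient has norm at most $Cc_T\|v\|_{0,T}$. Thus
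\[
\|(1-I_h)(\omega^2v)\|_{1/\omega}\le C(K^{-1/2}+h)\|v\|_\omega .
\]
We fix $K$ large and $h_0$ small, so that for $h\le h_0$
\begin{equation}\label{wcoer}
B(v,\omega^2v)\ge\tfrac12\|v\|_\omega^2\quad(v\in H_0^1(\Omega)),\qquad
B(v,I_h(\omega^2v))\ge\tfrac12\|v\|_\omega^2\quad(v\in V_h).
\end{equation}
In particular $B$ is coercive. Let $w_h$ be the $B$-orthogonal projection of $u$ onto $V_h$. Taking $v=w_h-I_hu$ in \eqref{wcoer} gives $\|\eta\|_\omega\lesssim\|u-I_hu\|_\omega$. By Lemma \ref{lem:mass}, $\|u-I_hu\|_{1,Q'}\lesssim h^pm_{Q'}$. The choice $\omega=e^{-\alpha|x-x_Q|}$ and \eqref{sum} now give the first estimate in \eqref{proj}.

Next, let $f$ lie in the range of $\Pi$, with support in $Q$ and $\|f\|_0=1$. Let $z\in H_0^1(\Omega)$ solve $B(z,\cdot)=(f,\cdot)$. Using \eqref{wcoer} with $\omega=e^{\alpha|x-x_Q|}$, we get $\|z\|_{1,Q'}\lesssim e^{-\alpha|x_Q-x_{Q'}|}$. We have $Jz=f-K\Pi z$, and on each cube all Sobolev norms are equivalent on the range of $\Pi$. So \eqref{reg} gives the same bound for $\|z\|_{p+1,Q'}$. By \eqref{sum},
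\[
|(f,\eta)|=|B(z-I_hz,\eta)|\lesssim h^{2p}\sum_{Q'}e^{-\alpha|x_Q-x_{Q'}|}m_{Q'}\lesssim h^{2p}m_Q .
\]
Hence $\|\Pi\eta\|_{0,Q}\lesssim h^{2p}m_Q$. The third estimate follows, because $\ip{J\eta}{v}=-K(\Pi\eta,v)$ for $v\in V_h$. For the second, take $f=u$ and $\omega=1$. Then $\|z\|_{p+1}\lesssim1$, and $|(u,\eta)|=|B(z-I_hz,\eta)|\lesssim h^{2p}$.
\end{proof}

\subsection{Error estimate for the multigrid method}
The method of \cite{XXY} reads as follows.

\begin{algorithm}[Newton multigrid method]\label{alg:mg}
Let $U^1\in X_H$ be a solution of \eqref{fem} on the coarse mesh. For $k\ge1$, compute $U^{k+1}=N_{h_{k+1}}(U^k)$. We write $U^k=(\lambda^k,u^k)$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $M$ there are $c,c_1,C>0$, depending only on $M$ and the fixed parameters, such that the following holds. Let $(\Omega,V)\in\cC_M$, and take a mesh sequence with
\begin{equation}\label{cond}
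H^{2p}\le c\gamma .
\end{equation}
\begin{itemize}
\item[\textup{(i)}] On each level, \eqref{fem} has exactly one solution with $\gamma^{-1/2}|\lambda-\lambda_h|+\|u-u_h\|_1\le c_1\gamma^{1/2}$. It satisfies $\|u-u_h\|_1\le Ch^p$ and $|\lambda-\lambda_h|\le Ch^{2p}$.
\item[\textup{(ii)}] Algorithm \ref{alg:mg}, started from $(\lambda_H,u_H)$, is well defined, and
\[
\|u-u^k\|_1\le Ch_k^p,\qquad |\lambda-\lambda^k|\le Ch_k^{2p}\qquad(k\ge1).
\]
\item[\textup{(iii)}] A discrete ground state $v\in V_h$ whose negative part satisfies $\|v^-\|_{L^4}^2\le c\gamma$ equals $u_h$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar U=(\lambda,u)$, $g=\gamma$ and $\|\cdot\|_*=\|\cdot\|_J$. Then (H1) holds by \eqref{bracket}. Since $\gamma\le1$, a small $c$ ensures that $H\le h_0$. Lemmas \ref{lem:mass} and \ref{lem:proj} give (H3), with $\varepsilon_h\lesssim h^{2p}\le\gamma^{1/2}h^p$.

For (H2), let $Z=(\mu,\xi)\in X_h$ and $\rho=\|\cG'(\bar U)Z\|_h'$. We have $(u,w_h)\ge\frac12$ and $\|w_h\|_J\lesssim1$, so testing with $(0,w_h)$ gives $|\mu|\lesssim\|\xi\|_J+\rho$. Testing with $(-\mu,\xi)$ gives $\|\xi\|_J^2\le\rho\|Z\|_*$. Hence $\|Z\|_*\lesssim\rho$. Theorem \ref{thm:newton} now proves (i) and (ii). The eigenvalue bounds come from the second part of \eqref{step}.

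For (iii), put $e=v-u_h$. Since $v+u_h=(v^++u)-(v^-+u-u_h)$,
\[
\|v^2-u_h^2\|_0^2\ge\tfrac12\|ue\|_0^2-C\gamma^{-1}(\|v^-\|_{L^4}^2+h^{2p})\|e\|_J^2 .
\]
By \eqref{energy} and \eqref{lipA},
\[
0\ge E(v)-E(u_h)\ge\frac12\ip{(A_u-\lambda)e}{e}+\frac\zeta8\|ue\|_0^2-Cc^{1/2}\|e\|_J^2\ge\Big(\frac1{16}-Cc^{1/2}\Big)\|e\|_J^2 .
\]
For small $c$ this forces $e=0$.
\end{proof}

\begin{remark}
By \eqref{gammamass}, condition \eqref{cond} holds when $H^p$ is small compared with $\|u\|_{0,Q}$ for every cube $Q$ that meets a well.
\end{remark}

\section{Lower bound for the multigrid method with mixing}
In this section we show that \eqref{cond} cannot be weakened by more than a constant factor, even for the following larger family of iterations.

\begin{algorithm}[Newton method with mixing]\label{alg:mix}
Fix $\Lambda\ge1$, and let $U^1\in X_H$ be a solution of \eqref{fem}. For $n\ge1$, compute
\[
U^{n+1}=(1-\theta_n)U^n+\theta_n\sum_{j=1}^n\alpha_{nj}N_{h(n,j)}(U^j),
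\]
where $\theta_n\in[0,1]$, $\sum_j\alpha_{nj}=1$ and $\sum_j|\alpha_{nj}|\le\Lambda$. The parameters and the levels $h(n,j)$ may be chosen by any rule. We write $U^n=(\lambda^n,u^n)$.
\end{algorithm}

The case $\Lambda=1$ contains Algorithm \ref{alg:mg} and the mixing schemes of \cite{XXY}, with any number of steps on each level. General $\Lambda$ covers Anderson acceleration of the Newton map under the usual assumption of bounded coefficients \cite{TK}.

\begin{theorem}\label{thm:lower}
For every $\Lambda\ge1$ there are $M,C,H_0>0$, depending only on $\Lambda$ and the fixed parameters, such that the following holds. Let $H\le H_0$, let $L\ge C\log(1/H)$ be an integer, and take any mesh sequence on $\Omega=(0,L)^d$ with $h_1=H$. Then there is a smooth potential $V$ with $(\Omega,V)\in\cC_M$ and the following properties.
\begin{itemize}
\item[\textup{(i)}] $C^{-1}H^{2p}\le\gamma\le CH^{2p}$.
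\item[\textup{(ii)}] The coarse problem \eqref{fem} has exactly one solution $U_H=(\lambda_H,u_H)$ with $\|u-u_H\|_1\le C^{-1}$. The discrete ground states in $V_H$ are $\pm u_H$.
\item[\textup{(iii)}] Every instance of Algorithm \ref{alg:mix} started from $U_H$ is well defined, and for all $n\ge1$
\[
C^{-1}H^p\le\|u-u^n\|_0\le\|u-u^n\|_1\le CH^p,\qquad C^{-1}H^{2p}\le|\lambda-\lambda^n|\le CH^{2p}.
\]
\item[\textup{(iv)}] There is a sign-changing solution $\bar U$ of \eqref{gpe} such that Algorithm \ref{alg:mg}, started from $U_H$, satisfies $\|U^k-\bar U\|_X\le Ch_k^p$ for all $k\ge1$.
\end{itemize}
\end{theorem}

The construction has a large parameter $s$, which is fixed at the end. Until then, constants depend only on $\Lambda$ and the fixed parameters, except that $C_s$ may also depend on $s$. No constant depends on $H$, $L$ or the level. Every statement is made for $s$ sufficiently large, and then for $H$ sufficiently small in terms of $s$.

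\subsection{Construction of the potential}
Let $Q_0=(0,1)^d$ and $G_0=(\frac18,\frac78)^d$. Fix $f_0\in C_c^\infty(G_0)$ with $0\le f_0\le1$ and $f_0=1$ on $[\frac14,\frac34]^d$. Let $Q_1,G_1,f_1$ be their translates by $L-1$ in the direction $x_1$.

\paragraph{The first well.}
Let $\widetilde V=b(1-f_0)$ with $b>0$. Denote its energy by $\widetilde E$, its ground state by $U_0=(\lambda_0,u_0)$ and its linearized operator by $J_0$. A trial function supported in $[\frac14,\frac34]^d$ bounds $\lambda_0\le4\widetilde E(u_0)$ independently of $b$ and $L$. We may therefore fix $b$ so that $b\ge\lambda_0+3$ for all $L$. Then $(\Omega,\widetilde V)$ lies in a fixed class $\cC_{M_0}$. From now on, $m_Q$ and $[\,\cdot\,]$ refer to $u_0$.

Since $((\widetilde V-\lambda_0)u_0,u_0)\le0$, we have $m_{Q_0}^2\ge3/b$. By \eqref{harnack}, $u_0\approx1$ on $G_0$. By \eqref{gammamass}, there is a constant $\alpha\in(0,1)$ with
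\begin{equation}\label{J0}
\ip{J_0v}{v}\ge2\alpha^2\|v\|_1^2 .
\end{equation}
We require $L\ge16p\alpha^{-1}\log(1/H)$, which means that
\[
\tau:=e^{-\alpha L/2}\le H^{8p}.
\]

\paragraph{The second well.}
We prescribe its lowest mode and derive the potential from it. Let $\psi=J_0^{-1}f_1$. The maximum principle gives $\psi>0$. Comparison with the solution of $(-\Delta+C)\psi_1=f_1$ in $H_0^1(Q_1)$, for a large constant $C$, gives $\psi\gtrsim1$ on $G_1$. By elliptic regularity, $\|\psi\|_{p+1}\lesssim1$ and each derivative of $\psi$ is bounded on $G_1$. Put
\[
\psi_s=s^{-1}f_1\sin(s(L-x_1)),\qquad \phi=\frac{\psi+\psi_s}{\|\psi+\psi_s\|_0},\qquad
D=\frac{f_1+J_0\psi_s}{\psi+\psi_s},
\]
and define
\[
S=J_0-D,\qquad P=S-2\zeta u_0^2 .
\]
Then $\phi>0$, $S\phi=0$, $\phi\approx1$ on $G_1$, $\|\phi\|_1\lesssim1$ and $\|\phi\|_{p+1}\lesssim s^p$. Also $D\in C_c^\infty(G_1)$ and $\|D\|_{W^{p-1,\infty}}\le C_s$. The function $\psi_s$ is bounded in $W^{1,\infty}$ uniformly in $s$. One integration by parts in the term $\Delta\psi_s$ therefore gives
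\begin{equation}\label{form}
|(Dw,v)|\lesssim\|w\|_1\|v\|_{0,G_1}+\|w\|_{0,G_1}\|v\|_1 .
\end{equation}

The two wells interact very weakly, by Agmon's argument \cite{Agmon}. Apply \eqref{weight} to the equation for $u_0$ with $\omega=e^{\alpha x_1}$, using $\widetilde V-\lambda_0\ge3$ outside $Q_0$. Apply it also to $J_0\psi=f_1$ with $\omega=e^{\alpha(L-x_1)}$, using \eqref{J0}. This gives
\begin{equation}\label{agmon}
\|e^{\alpha x_1}u_0\|_0+\|e^{\alpha(L-x_1)}\phi\|_0\lesssim1 .
\end{equation}
Let $\chi$ be a fixed smooth nondecreasing function of $x_1-L/2$, equal to $0$ for $x_1\le L/2$ and to $1$ for $x_1\ge L/2+1$. From \eqref{agmon} and Lemma \ref{lem:mass} we obtain
\begin{equation}\label{small}
\|u_0\|_{p+1,\{x_1>L/2\}}+\|(1-\chi)\phi\|_0+[\phi]+\|u_0\phi\|_0+(u_0,\phi)\lesssim\tau .
\end{equation}
Since $P\phi=-2\zeta u_0^2\phi$ and $Pu_0=-Du_0$, it follows that
\begin{equation}\label{Psmall}
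\|P\phi\|_0+\|Pu_0\|_0\le C_s\tau .
\end{equation}

\begin{lemma}\label{lem:gap}
For all $v\in H_0^1(\Omega)$,
\begin{equation}\label{gapS}
\ip{Sv}{v}\approx\|v-(v,\phi)\phi\|_1^2 .
\end{equation}
There is a constant $c_*\in(0,1]$ such that, if $v=a\phi+a_0u_0+w$ with $w$ orthogonal to $\phi$ and $u_0$ in $L^2$, then
\begin{equation}\label{gapP}
\ip{Pv}{v}\ge c_*\|w\|_1^2-C_s\tau\|v\|_0^2,
\end{equation}
and, if $(v,u_0)=0$, then
\begin{equation}\label{gapPS}
\ip{Pv}{v}\ge c_*\ip{Sv}{v}-C_s\tau\|v\|_0^2 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{gapS} follows from $S\phi=0$ and \eqref{form}. For the lower bound, use the ground state representation and Poincar\'e's inequality on $G_1$. They give a function $v'=v-c\phi$, $c\in\R$, with $\|v'\|_{0,G_1}^2\lesssim\ip{Sv}{v}$. By \eqref{J0} and \eqref{form},
\[
\ip{Sv}{v}=\ip{Sv'}{v'}\ge\alpha^2\|v'\|_1^2-C\|v'\|_{0,G_1}^2 .
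\]
Thus $\|v'\|_1^2\lesssim\ip{Sv}{v}$. This proves \eqref{gapS}, since $v-(v,\phi)\phi=v'-(v',\phi)\phi$.

The operator $P+D=-\Delta+\widetilde V+\zeta u_0^2-\lambda_0$ annihilates $u_0$, and its potential is at least $3$ outside $G_0$. The same argument on $G_0$ gives
\begin{equation}\label{gap0}
\ip{(P+D)v}{v}\gtrsim\|v-(v,u_0)u_0\|_1^2 .
\end{equation}
Choose functions $\chi_0,\chi_1\ge0$ of $x_1$ with $\chi_0^2+\chi_1^2=1$ and gradients $O(1/L)$, such that $\chi_0=1$ for $x_1\le L/2$ and $\chi_1=1$ for $x_1\ge3L/4$. By \eqref{weight},
\[
\ip{Pw}{w}\ge\ip{P\chi_0w}{\chi_0w}+\ip{P\chi_1w}{\chi_1w}-CL^{-2}\|w\|_0^2 .
\]
On the support of $\chi_0$ we have $D=0$, and on that of $\chi_1$ we have $P=S+O(\tau^2)$. By \eqref{agmon}, both $(\chi_0w,u_0)$ and $(\chi_1w,\phi)$ are $O(\tau^{1/2}\|w\|_0)$. Hence \eqref{gapS} and \eqref{gap0} give $\ip{Pw}{w}\gtrsim\|w\|_1^2$. Since $|a|+|a_0|+\|w\|_0\lesssim\|v\|_0$, estimate \eqref{gapP} follows from \eqref{Psmall}.

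If $(v,u_0)=0$, then $|a_0|\lesssim\tau\|v\|_0$. So $\ip{Sv}{v}\lesssim\|w\|_1^2+\tau^2\|v\|_0^2$, and \eqref{gapPS} follows after decreasing $c_*$.
\end{proof}

Let $\nu_h$ be the lowest Ritz value of $S$ on $V_h$, with normalized Ritz vector $\phi_h$. The oscillation $\psi_s$ makes $\nu_h$ much larger than the discretization error $h^{2p}$ of the first well.

\begin{lemma}\label{lem:ritz}
On every level, $\nu_h\approx(sh)^{2p}$. There is a number $t\approx(sH)^{2p}$ such that
\begin{equation}\label{tune}
t\le\tfrac14c_*\nu_H,\qquad |\nu_h-t|\gtrsim t\quad\text{on every level}.
\end{equation}
\end{lemma}

\begin{proof}
The trial function $I_h\phi$ gives $\nu_h\lesssim(sh)^{2p}$. By \eqref{gapS}, it follows that $|(\phi_h,\phi)|\ge\frac12$ and that $\nu_h\gtrsim\inf_{v\in V_h}\|\phi-v\|_1^2$.

We bound this infimum from below in the usual way, cf.\ \cite{LXX}. On an element $T\subset G_1$, let $\phi_T$ be the Taylor polynomial of $\phi$ of degree $p+1$ at a point of $T$. Since $\partial_1^{p+1}v=0$ on $T$, an inverse inequality gives $h^p\|\partial_1^{p+1}\phi_T\|_{0,T}\lesssim\|\nabla(\phi_T-v)\|_{0,T}$. Hence
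\[
h^p\|\partial_1^{p+1}\phi\|_{0,T}\lesssim\|\nabla(\phi-v)\|_{0,T}+C_sh^{p+1}|T|^{1/2}.
\]
These elements cover the translate of $[\frac14,\frac34]^d$ in $Q_1$. There $f_1=1$, and the $L^2$ norm of $\partial_1^{p+1}\phi$ is $\gtrsim s^p$. Squaring and summing gives $\|\phi-v\|_1\gtrsim(sh)^p$.

Put $t_0=c_*\nu_H/4$. Since $h_k=\beta^{1-k}H$, the number $n_0$ of levels with $\nu_h>t_0/4$ is bounded by a constant. Some $t\in[t_0/2,t_0]$ has distance at least $t_0/(4n_0+4)$ from these $n_0$ values, and hence from all $\nu_h$.
\end{proof}

The potential of Theorem \ref{thm:lower} is
\begin{equation}\label{pot}
V=\widetilde V-D-t\chi .
\end{equation}
It depends on the meshes only through the number $t$, and it satisfies (A1) with a bound $C_s$. From now on $E$, $A_v$, $\cG$, $N_h$, $(\lambda,u)$ and $\gamma$ refer to this potential. Note that $\tau\lesssim t^4$ and $t^{1/2}\le C_sH$.

\subsection{The excited state}
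We apply Section 3 with
\[
g=t,\qquad \|v\|_*^2=\ip{Sv}{v}+t\|v\|_0^2 .
\]
By \eqref{gapS}, $\|v\|_*^2\approx\|v-(v,\phi)\phi\|_1^2+t(v,\phi)^2$. So \eqref{small} gives
\begin{equation}\label{star}
t^{1/2}\|v\|_1+[v]+\|u_0v\|_0+\|(1-\chi)v\|_0\lesssim\|v\|_*\lesssim\|v\|_1 .
\end{equation}
Let $z\in H_0^1(\Omega)$ solve
\begin{equation}\label{z}
Sz=u_0-(u_0,\phi)\phi,\qquad (z,\phi)=0 .
\end{equation}
Then $\|z\|_1\lesssim1$ and $\|z\|_2\le C_s$. Also $(u_0,z)=\ip{Sz}{z}\gtrsim\ip{Sz}{u_0}^2\gtrsim1$.

\begin{lemma}\label{lem:excited}
Problem \eqref{gpe} has a solution $\bar U=(\bar\lambda,\bar u)$ with
\begin{equation}\label{close}
|\bar\lambda-\lambda_0|+\|\bar u-u_0\|_{p+1}\le t^2 .
\end{equation}
It satisfies \textup{(H1)--(H3)} with a constant $C_0$ independent of $s$.
\end{lemma}

\begin{proof}
We first prove (H2) at $U_0$, where the linearized operator is $S-t\chi$. By \eqref{z} and the equation for $\phi_h$,
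\[
(u_0,\phi_h)=(u_0,\phi)(\phi,\phi_h)+\ip{S\phi_h}{z-I_hz}+\nu_h(\phi_h,I_hz).
\]
Since $\ip{S\phi_h}{\phi_h}=\nu_h\lesssim t$, this gives $|(u_0,\phi_h)|\le C_sHt^{1/2}$.

Let $Z=(\mu,\xi)\in X_h$ and $\rho=\|\cG'(U_0)Z\|_h'$. Testing with $(0,I_hu_0)$ gives $|\mu|\lesssim\|\xi\|_*+\rho$. Put $v=\xi$ if $\nu_h>t$, and $v=\xi-2(\xi,\phi_h)\phi_h$ otherwise. By \eqref{gapS} and the min--max principle, all Ritz values of $S$ other than $\nu_h$ are $\gtrsim1$. Expanding in Ritz vectors and using \eqref{tune}, we get
\[
\|v\|_*=\|\xi\|_*,\qquad \ip{(S-t)\xi}{v}\gtrsim\|\xi\|_*^2 .
\]
On the other hand,
\[
\ip{\cG'(U_0)Z}{(-\mu,v)}=\ip{(S-t)\xi}{v}+t((1-\chi)\xi,v)+\mu(u_0,\xi-v).
\]
By \eqref{star} and the bound on $(u_0,\phi_h)$, the last two terms are at most $C_sH\|Z\|_*^2$ in modulus. Hence $\|Z\|_*^2\lesssim\rho^2+\rho\|Z\|_*+C_sH\|Z\|_*^2$, and so $\|Z\|_*\lesssim\rho$.

The same proof works on $X$, with $0,\phi,u_0$ in place of $\nu_h,\phi_h,I_hu_0$. Since $\cG'(U_0)$ is symmetric and $t^{1/2}\|\cdot\|_X\lesssim\|\cdot\|_*$, the map $\cG'(U_0):X\to X'$ has an inverse of norm $A\lesssim t^{-1}$. The residual $\cG(U_0)=-(D+t\chi)u_0$ has norm $\rho_0\le C_s\tau$. On the unit ball around $U_0$, the derivative $\cG'$ has a Lipschitz constant $\ell\lesssim1$. Since $2A^2\ell\rho_0\le1$, the Newton--Kantorovich theorem \cite{Deuflhard} gives a zero $\bar U$ of $\cG$ with $\|\bar U-U_0\|_X\le2A\rho_0\le C_s\tau/t$. The difference $y=\bar u-u_0$ solves
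\[
-\Delta y+\big(V-\bar\lambda+\zeta(\bar u^2+\bar uu_0+u_0^2)\big)y=(\bar\lambda-\lambda_0+D+t\chi)u_0 .
\]
By \eqref{reg} and \eqref{small}, $\|y\|_{p+1}\le C_s\tau/t\le C_st^3$. This proves \eqref{close}.

Now (H1) follows from \eqref{star} and \eqref{close}. Moreover,
\begin{equation}\label{transfer}
|\ip{(\cG'(\bar U)-\cG'(U_0))Z}{Y}|\lesssim t^2\|Z\|_X\|Y\|_X\lesssim t\|Z\|_*\|Y\|_*,
\end{equation}
so (H2) passes from $U_0$ to $\bar U$.

For (H3), apply Lemma \ref{lem:proj} to the potential $\widetilde V$, and let $\eta$ be the resulting error for $u_0$. Put $w_h=(u_0-\eta)+I_hy$. Then $\bar u-w_h=\eta+(y-I_hy)$, with $\|\eta\|_1\lesssim h^p$ and $\|y-I_hy\|_1\lesssim t^2h^p$. For $Y=(\sigma,v)\in X_h$,
\[
\ip{\cG'(U_0)(0,\eta)}{Y}=\ip{J_0\eta}{v}-\sigma(u_0,\eta)-((D+t\chi)\eta,v).
\]
The first two terms are $O(h^{2p}\|Y\|_*)$ by \eqref{proj} and \eqref{star}. The third is at most $C_s\tau h^p\|v\|_0$, by the local estimate in \eqref{proj} and \eqref{agmon}. Replacing $U_0$ by $\bar U$ and adding $y-I_hy$ costs $O(t^2h^p\|Y\|_X)$, by \eqref{transfer} and \eqref{form}. Thus $\varepsilon_h\lesssim h^{2p}+t^{3/2}h^p\lesssim t^{1/2}h^p$.
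\end{proof}

\subsection{The coarse problem}
Put $\kappa=s^{-p}$, so that $H^p\approx\kappa t^{1/2}$. Since $C_0$ is independent of $s$, Theorem \ref{thm:newton}(ii) applies to $\bar U$ for large $s$. Let $U_H=(\lambda_H,u_H)$ be the coarse solution that it provides. Then
\begin{equation}\label{near}
\tn{U_H-\bar U}+\tn{U_0-\bar U}\lesssim\kappa t^{1/2}.
\end{equation}
The next lemma shows that $U_H$ is the only reasonable starting value.

\begin{lemma}\label{lem:coarse}
The discrete ground states in $V_H$ are $\pm u_H$. There is a constant $\epsilon>0$ such that $U_H$ is the only solution $(\hat\lambda,\hat u)\in X_H$ of \eqref{fem} with $\|\hat u-u_H\|_1\le\epsilon$.
\end{lemma}

\begin{proof}
We have $A_{u_0}-\lambda_0=P-t\chi$. If $v\in V_H$ and $(v,u_0)=0$, then \eqref{gapPS} and \eqref{tune} give
\[
\ip{(A_{u_0}-\lambda_0)v}{v}\ge c_*\ip{Sv}{v}-2t\|v\|_0^2\ge\tfrac12c_*\ip{Sv}{v}\gtrsim\|v\|_*^2 .
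\]
By \eqref{lipA} and \eqref{near}, replacing $U_0$ by $U_H$ changes the left side by $O(\kappa\|v\|_*^2)$. So $A_{u_H}-\lambda_H$ is positive definite on this subspace, which is a complement of $\R u_H$ in $V_H$. The first assertion follows from \eqref{energy}.

For the second, put $e=\hat u-u_H$, $\mu=\hat\lambda-\lambda_H$, $\delta=\|e\|_1\le\epsilon$ and $J_H=A_{u_H}+2\zeta u_H^2-\lambda_H$. Then $(\hat u,e)=-(u_H,e)=\frac12\|e\|_0^2$, and
\begin{equation}\label{diff}
\mu(\hat u,v)=\ip{J_He}{v}+\zeta(3u_He^2+e^3,v)\qquad(v\in V_H).
\end{equation}
By \eqref{lip} and \eqref{near},
\begin{equation}\label{JH}
\ip{J_He}{v}=\ip{(S-t\chi)e}{v}+O(\kappa\|e\|_*\|v\|_*).
\end{equation}

First take $v=I_Hz$. Then $\|v-z\|_1\le C_sH$, and $(\hat u,v)\gtrsim1$ if $\epsilon$ is small. By \eqref{JH}, \eqref{z}, \eqref{star} and \eqref{near},
\[
\ip{J_He}{v}=(u_0,e)+O(\kappa\|e\|_*)=(u_H,e)+O(\kappa\|e\|_*)\le C\kappa\|e\|_* .
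\]
Since $\|u_He\|_0\lesssim\|e\|_*$, the last term in \eqref{diff} is $O(\delta\|e\|_*+\delta^3)$. We obtain the one-sided bound
\begin{equation}\label{mu}
\mu\le C(\kappa+\epsilon)(\|e\|_*+\delta^2).
\end{equation}

Next take $v=e$. By \eqref{JH} and $\nu_H\ge4t$, we have $\ip{J_He}{e}\gtrsim\|e\|_*^2$. Write $e=a\phi+w$ with $(w,\phi)=0$. Then $\|w\|_1\lesssim\min(\delta,\|e\|_*)$ and $|a|\lesssim\|e\|_{L^4}+\|w\|_1$. Hence $\delta^4\lesssim\|e\|_{L^4}^4+\|e\|_*^2$. Furthermore,
\begin{align*}
|(u_H,e^3)|&\lesssim\|u_H-u_0\|_1\delta^3+|a|^3(u_0,\phi^3)+\|w\|_1^3\\
&\lesssim\kappa t^{1/2}\delta^3+\epsilon\|e\|_*^2\lesssim\kappa\|e\|_*\delta^2+\epsilon\|e\|_*^2 .
\end{align*}
Inserting these bounds and \eqref{mu} into \eqref{diff} gives
\[
\|e\|_*^2+\delta^4\lesssim(\kappa+\epsilon)(\|e\|_*^2+\delta^4).
\]
For small $\kappa$ and $\epsilon$ we conclude that $e=0$, and then $\mu=0$.
\end{proof}

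\subsection{The ground state}
It remains to show that the exact ground state does occupy the second well.

\begin{lemma}\label{lem:ground}
We have $\|u-u_0\|_0\approx\|u-u_0\|_1\approx t^{1/2}$ and $|\lambda-\lambda_0|\approx t$. Moreover $(\Omega,V)\in\cC_M$ with $M\le C_s$, and $C_s^{-1}t\le\gamma\lesssim t$.
\end{lemma}

\begin{proof}
For normalized $v$, the energy identity for $\widetilde E$ gives
\begin{equation}\label{en2}
E(v)-\widetilde E(u_0)=\frac12\ip{Pv}{v}-\frac t2(\chi v,v)+\frac\zeta4\|v^2-u_0^2\|_0^2 .
\end{equation}
Take $v=c\,u_0+\theta t^{1/2}\phi$, where $0<\theta<1$ and $c=1+O(\theta^2t+\tau)$ normalizes $v$. By \eqref{small} and \eqref{Psmall}, the right side is at most $-\frac12\theta^2t^2+C\theta^4t^2+C_s\tau$. A small fixed $\theta$ therefore shows that $\widetilde E(u_0)-E(u)\gtrsim t^2$.

Write $u=a\phi+a_0u_0+w$ as in Lemma \ref{lem:gap}. Then $(\chi u,u)\lesssim a^2+\|w\|_0^2+\tau^2$. Insert this and \eqref{gapP} into \eqref{en2}. After absorbing $t\|w\|_0^2$ and $C_s\tau$, we get
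\begin{equation}\label{occupy}
t^2+\|w\|_1^2+\|u^2-u_0^2\|_0^2\lesssim ta^2 .
\end{equation}
Thus $|a|\gtrsim t^{1/2}$ and $\|w\|_1\lesssim t^{1/2}|a|$. Since $\phi\approx1$ on $G_1$, it follows that $\|u\|_{0,Q_1}\gtrsim|a|$. Consequently
\[
a^2\lesssim\|u\|_{0,Q_1}^2\le\|u^2-u_0^2\|_0+C\tau^2\lesssim t^{1/2}|a|,
\]
and so $|a|\approx t^{1/2}$. The conditions $\|u\|_0=1$ and $(u,u_0)>0$ give $a_0=1+O(t)$. For $e=u-u_0$ we have shown that
\[
\|e-a\phi\|_1+\|u^2-u_0^2\|_0\lesssim t .
\]
In particular $\|e\|_0\approx\|e\|_1\approx t^{1/2}$ and $\|u_0e\|_0\lesssim t$.

By \eqref{en2} and \eqref{gapP}, $|E(u)-\widetilde E(u_0)|\lesssim t^2$. The formula $\lambda=2E(u)+\frac\zeta2\|u\|_{L^4}^4$ and its analogue for $\lambda_0$ then give $|\lambda-\lambda_0|\lesssim t$. For the reverse inequality, subtract the equations for $u$ and $u_0$:
\[
(\lambda-\lambda_0)u=Se-t\chi e+\zeta(3u_0e^2+e^3)-(D+t\chi)u_0 .
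\]
Test with $z$. Since $\ip{Se}{z}=(u_0,e)+O(\tau)$ and $(u_0,e)=-\frac12\|e\|_0^2$, we get
\[
(\lambda-\lambda_0)(u,z)=-\tfrac12\|e\|_0^2+O(t^{3/2}).
\]
Hence $|\lambda-\lambda_0|\gtrsim t$.

Outside $Q_0\cup Q_1$ we have $V\ge b-t>\lambda+1$. So (A2) holds, and $(\Omega,V)\in\cC_M$ with $M\le C_s$. Since $\|u\|_{0,Q_0}\gtrsim1$ and $\|u\|_{0,Q_1}\gtrsim t^{1/2}$, estimate \eqref{gammamass} for the potential $V$ gives $\gamma\ge C_s^{-1}t$. Finally, $J=S-t\chi+3\zeta(u^2-u_0^2)+\lambda_0-\lambda$, and therefore $\gamma\le\ip{J\phi}{\phi}\lesssim t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C_1$ be the constant of Theorem \ref{thm:newton} for $\bar U$, and put
\[
\cB_\Lambda=\{U\in X:\tn{U-\bar U}\le2\Lambda C_1H^p\}.
\]
This convex set contains $U_H$. Since $H^p\approx\kappa t^{1/2}$, it lies in $\cB$ for large $s$. For $U\in\cB_\Lambda$ and any level $h$, estimate \eqref{step} gives
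\[
\tn{N_h(U)-\bar U}\le C_1H^p\big(1+4\Lambda^2C_1^2H^pt^{-1/2}\big)\le2C_1H^p .
\]
By induction, all iterates of Algorithm \ref{alg:mix} are well defined and lie in $\cB_\Lambda$. By \eqref{near},
\[
\|u^n-u_0\|_1\lesssim\kappa t^{1/2},\qquad |\lambda^n-\lambda_0|\lesssim\kappa t .
\]
For small $\kappa$, Lemma \ref{lem:ground} now gives
\[
\|u-u^n\|_0\approx\|u-u^n\|_1\approx t^{1/2},\qquad |\lambda-\lambda^n|\approx t .
\]
We fix $s$ large enough for all the preceding statements, and then fix $H_0$. From this point $t\approx H^{2p}$, so (iii) is proved. Assertion (i) is contained in Lemma \ref{lem:ground}. Assertion (ii) follows from Lemma \ref{lem:coarse} and $\|u-u_H\|_1\lesssim H^p$. Theorem \ref{thm:newton}(ii) gives the estimate in (iv). By \eqref{close} and Lemma \ref{lem:ground} we have $\bar\lambda\ne\lambda$, so $\bar u\ne\pm u$ and $\bar u$ changes sign.
\end{proof}

\begin{remark}
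Let $M$ be as in Theorem \ref{thm:lower}, and let $\Omega=(0,L)^d$. For every potential in $\cC_M$, some cube has $\|u\|_{0,Q}\ge L^{-d/2}$, so Lemma \ref{lem:mass} gives $\gamma\ge e^{-CL}$. Thus \eqref{cond} always holds for $H\le e^{-C'L}$, whereas the method can fail for every $H\in[e^{-L/C},H_0]$. In the worst case the coarse nonlinear problem therefore needs a number of unknowns exponential in $L$.

The Newton iteration is invariant under dilation. On the unit cube, the example has potential $L^2V(Lx)$, interaction strength $\zeta L^{2-d}$ and coarse mesh size $H/L$. With $L\approx\log(1/H)$, its data are only polylogarithmic in the mesh size.
\end{remark}

\section{Concluding remarks}
For Gross--Pitaevskii problems in the class $\cC_M$, the error estimate of \cite{XXY} extends to coarse meshes with $H^{2p}\le c\gamma$, with constants independent of $\gamma$ and with the doubled order for the eigenvalue. For large $M$ this range is optimal up to a constant factor, and damping or bounded mixing does not change its order. In the example the residual of the undamped method tends to zero like $h^p$ in $X'$. A decreasing residual is therefore no evidence that the ground state has been found.

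The upper bound uses the positivity of the ground state and the cubic form of the nonlinearity. We have not determined the threshold for the other nonlinearities allowed in \cite{XXY} or for rotating condensates, nor the dependence on $\gamma$ of the cost of the linear solves.

\end{document}
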